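# The Cost of Linear Precoding in MIMO-OWC Channels Under an Average-Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear precoder driven by independent scalar streams achieves the capacity of a radio-frequency multiple-input multiple-output (MIMO) channel. This paper determines how much this architecture loses in MIMO optical wireless communication (OWC) under a total average-power constraint. At high signal-to-noise ratio (SNR), it is lossless if and only if the convex hull of the origin and the channel columns is a simplex. For $n$ receive apertures and $K$ streams, we determine the worst-case factor of extra optical power up to absolute constants, and sharply unless $K$ exceeds $n$ by only a bounded factor. The factor equals $(n!\,\omega_n/2)^{1/n}$ for $K=n$, where $\omega_n$ is the volume of the unit ball. It is asymptotic to $\sqrt{2n/\log(K/n)}$ for superlinear, subexponential $K$, and converges to the value of a variational problem over scalar Poisson processes for exponential $K$. With unlimited streams it never exceeds a universal constant $\kappa\in(2.07,2.29)$, and $\kappa$ is the best possible constant. With unlimited streams, the rate loss is also at most $0.89$ nats per receive aperture at every SNR.

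**Index Terms:** Channel capacity, optical intensity channel, MIMO, linear precoding, aperture selection, sparse superposition.

## I. Introduction

Optical wireless links with intensity modulation and direct detection carry information in the power of light. Their inputs are nonnegative, and the transmit budget limits a first moment rather than a second. Basic facts of radio-frequency (RF) MIMO theory therefore have to be re-examined. One such fact is that capacity is achieved by linearly precoding independent scalar streams, with no more streams than receive antennas [1].

For the scalar optical channel, an exponential input is optimal at high SNR [2]. Independent exponential inputs remain optimal when the channel matrix has full column rank, and a single stream suffices when there is one receive aperture [3], [4]. Chaaban, Rezki and Alouini [4] analyzed several particular linear schemes. For general channels with more transmit than receive apertures, their bounds left a gap at high SNR.

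Yang *et al.* [5] recently found the high-SNR capacity in this case, using a counterpart of the minimum-energy signaling of [6]. Their transmitter is nonlinear. It chooses a noiseless received vector and solves a nonnegative basis pursuit (NN-BP) problem to decide which apertures should produce it.

This raises the question of whether the nonlinearity is necessary, and how much it is worth. To our knowledge, no converse for the class of all linear precoders has been given for this channel. The main contributions are the following.

- *As many streams as receive apertures:* Aperture selection is the best linear scheme, and we find its exact worst-case loss; see Theorem 1.
- *More streams:* Streams beyond the number of degrees of freedom reduce the loss. We find the sharp tradeoff; see Theorem 2.
- *Unlimited streams:* The power penalty is bounded by a universal constant, which we characterize exactly; see Theorem 3.
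- *Lossless channels:* Linear precoding is optimal at high SNR only when NN-BP can use one fixed set of $n$ apertures; see Theorem 4.

Several ingredients come from earlier work. The determinant inequality in Theorem 1 is the classical symmetrization argument of Macbeath and Busemann [7], [8]. The order $\sqrt{n/\log(2K/n)}$ is familiar from volume bounds for polytopes with few vertices [9], [10]. Those bounds do not use independence and give nothing for unlimited $K$. Our construction adapts sparse superposition codes with exponentially decaying amplitudes [11]. Its analysis combines the standard Jensen argument for soft covering with concentration of information for log-concave densities [12], [13].

Sec. II gives the model and Sec. III introduces linear precoding. Secs. IV and V treat finite and unlimited $K$. Sec. VI evaluates the constants and Sec. VII concludes. The main proofs are in the appendices.

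*Notation:* Entropy, differential entropy, mutual information, divergence and expectation are written $\mathsf H,\mathsf h,\mathsf I,\mathsf D,\mathsf E$. We set $\mathsf h=-\infty$ for a vector without a density. Logarithms are natural. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_0$ counts nonzero entries. EPI stands for the entropy power inequality.

## II. Channel Model

There are $n$ receive apertures and $n_{\rm T}\ge n$ transmit apertures, and
$$\mathbf Y=\mathbb H\mathbf X+\mathbf Z,\qquad \mathbf Z\sim\mathcal N(\mathbf 0,\mathbb I_n).$$
The matrix $\mathbb H=(\mathbf h_1,\dots,\mathbf h_{n_{\rm T}})$ is nonnegative and has rank $n$. An input satisfies $\mathbf X\ge\mathbf 0$, and its *power* is $\mathsf E\|\mathbf X\|_1$. The capacity at power at most $\mathcal E$ is $\mathsf C(\mathcal E)$.

Let $\mathcal P=\operatorname{conv}\{\mathbf 0,\mathbf h_1,\dots,\mathbf h_{n_{\rm T}}\}$, and let $\mathcal S$ be the cone it generates. The NN-BP value
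$$g(\mathbf y)=\min\{\|\mathbf x\|_1:\mathbf x\ge\mathbf 0,\ \mathbb H\mathbf x=\mathbf y\},\qquad \mathbf y\in\mathcal S,$$
is the gauge of $\mathcal P$. Put
$$V=n!\operatorname{Vol}(\mathcal P),\qquad d=\max_{|\mathcal I|=n}|\det\mathbb H_{\mathcal I}|,$$
where $\mathbb H_{\mathcal I}$ consists of the columns indexed by $\mathcal I$. The number $V$ is the sum of determinants over the NN-BP partition in [5].

The compound exponential vector $\mathbf U^\star$ of [5] has the log-concave density $n^nV^{-1}e^{-ng}$ on $\mathcal S$. It satisfies $\mathsf Eg(\mathbf U^\star)=1$ and has entropy $h^\star=\log V+n\log(e/n)$. For any integrable $\mathbf U\in\mathcal S$,
$$h^\star-\mathsf h(\mathbf U)=\mathsf D(\mathbf U\|\mathbf U^\star)+n\bigl(1-\mathsf Eg(\mathbf U)\bigr).\tag{1}$$
This identity holds for any full-dimensional polytope containing the origin. In this notation, [5, Thm. 3] states that
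$$\mathsf C(\mathcal E)=n\log\mathcal E+h^\star-\mathsf h(\mathbf Z)+o(1),\qquad\mathcal E\to\infty.\tag{2}$$

## III. Linear Precoding

An input is *$K$-linear* if
$$\mathbf X=\mathbf b+\mathbb W\mathbf S=\mathbf b+\sum_{k=1}^K\mathbf w_kS_k,$$
where $\mathbf b$ and $\mathbb W$ are deterministic and the real streams $S_k$ are independent. Signed precoders, DC biases and arbitrary stream distributions are allowed, provided $\mathbf X\ge\mathbf 0$. The case $K=\infty$ means that any finite number of streams may be used.

For $n\le K\le\infty$, let $\mathsf C_K(\mathcal E)$ be the supremum of $\mathsf I(\mathbf X;\mathbf Y)$ over $K$-linear inputs of power at most $\mathcal E$. Define
$$\Delta_K(\mathbb H)=\lim_{\mathcal E\to\infty}\{\mathsf C(\mathcal E)-\mathsf C_K(\mathcal E)\},\qquad \Pi(n,K)=\sup_{n_{\rm T},\,\mathbb H}e^{\Delta_K(\mathbb H)/n}.$$
Thus $\Pi(n,K)$ is the worst-case factor of extra power needed to match capacity at high SNR.

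### A. An Example

*Example 1:* Let $\mathbb H=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}$. Then $\mathcal P=[0,1]^2$, $V=2$ and $d=1$. Exponential inputs on two apertures lose $\log2$.

The Laplace transform of $\mathbf U^\star$ is
$$\frac{2}{2+s}\cdot\frac{2}{2+t}\cdot\frac12\Bigl(1+\frac{2}{2+s+t}\Bigr).$$
Hence $\mathbf U^\star$ has the law of $\mathbb H(S_1,BS_2,S_3)^{\mathsf T}$, where the $S_k$ are exponential with mean $1/2$, $B$ is a fair bit, and all are independent. This input has power $5/4$, so $\Delta_3\le2\log(5/4)<\log2$. A third, intermittent stream helps although there are only two degrees of freedom. ◆

### B. Characterization at High SNR

The next two statements are proved in Appendix A. Let $\mathcal Q=\operatorname{conv}\{\pm\mathbf h_j\}$.

**Lemma 1 (Normal Form).** If $\mathbf X$ is $K$-linear with power at most $1$, then, up to a deterministic shift,
$$\mathbb H\mathbf X=\sum_{k=1}^K\mathbf v_kT_k,\tag{3}$$
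where $\mathbf v_k\in\mathcal Q$, the $T_k\ge0$ are independent, and $\sum_k\mathsf ET_k\le1$.

Let $\eta_K$ be the supremum of $\mathsf h(\mathbb H\mathbf X)$ over these inputs. Let $\mathbf U_c$ be the image of the input that drives $n$ apertures attaining $d$ with independent exponentials of mean $c/n$. Then
$$\mathsf h(\mathbf U_c)=\log d+n\log(ec/n).\tag{4}$$

**Proposition 1.** The limit $\Delta_K$ exists, and for every $c>0$,
$$\eta_K\le h^\star-\Delta_K\le\sup_{\mathbf X}\mathsf h(\mathbb H\mathbf X+\mathbf U_c)\le\eta_{K+n}+n\log(1+c).\tag{5}$$
The supremum is over $K$-linear inputs of power at most $1$, independent of $\mathbf U_c$.

## IV. Main Results for Finite $K$

We start with the number of streams that suffices in RF. The proof is in Appendix B.

**Theorem 1 (Aperture Selection).** For every channel, $\Delta_n=\log(V/d)$. Moreover,
$$\Pi(n,n)=\Bigl(\frac{n!\,\omega_n}{2}\Bigr)^{1/n}\sim\sqrt{\frac{2\pi n}{e}}.$$

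For larger $K$, the positions of the active streams carry information. The following functional describes this effect. For a summable list $\mathbf a=(a_i)$ of positive amplitudes, $0<R\le\infty$ and $\epsilon\ge0$, let
$$\rho_R(\mathbf a,\epsilon)=\inf_{\mathcal A\text{ finite}}e^{R|\mathcal A|}\Bigl(\epsilon^2+\sum_{i\notin\mathcal A}a_i^2\Bigr)^{1/2},\qquad\rho_R(\mathbf a)=\rho_R(\mathbf a,0).$$
For $R=\infty$, only $\mathcal A=\emptyset$ is allowed.

The *cost* of a Poisson process $\mathbf J=(J_i)$ on $(0,\infty)$ with intensity $\nu$ is $\mathsf E\sum_iJ_i=\int t\,d\nu$. Define
$$\log\kappa(R)=\inf_{\mathbf J:\ \text{cost}\le1}\mathsf E\log\frac1{\rho_R(\mathbf J)}.\tag{6}$$
Jensen's inequality gives $\kappa(R)\ge1$, and (10) below shows that $\kappa(R)$ is finite.

**Proposition 2 (Achievability).** Let $2n\le K<\infty$ and $R=\frac1n\log(K/n)$. Let $\mathbf J$ have intensity $\nu\ne0$ and cost at most $1$, and put $\mu=\int\min\{1/n,nt^2\}\,d\nu$. Then
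$$\log\Pi(n,K)\le\mathsf E\log\frac1{\rho_R(\mathbf J)}+20\mu^{1/3}.$$

This bound is asymptotically tight. Achievability is proved in Appendix C and the converses in Appendix D.

**Theorem 2 (Stream–Power Tradeoff).** Let $n\to\infty$.

- *Part I:* If $K/n\to\infty$ and $\log K=o(n)$, then
$$\Pi(n,K)=(1+o(1))\sqrt{\frac{2n}{\log(K/n)}}.$$
- *Part II:* If $K=\lceil ne^{nR}\rceil$ with $R\in(0,\infty)$ fixed, then $\Pi(n,K)\to\kappa(R)$.

*Remark 1:* It follows that, up to absolute constant factors,
$$\Pi(n,K)\asymp1+\sqrt{\frac{n}{\log(2K/n)}}\qquad\text{for all }n\le K\le\infty.$$
Indeed, by Part I there are $A,R_0>0$ such that its formula is correct within a factor $2$ whenever $An\le K\le ne^{nR_0}$. The remaining cases follow from monotonicity in $K$ and $1\le\Pi(n,K)\le\Pi(n,n)$. A bounded worst-case penalty therefore requires exponentially many streams. ◆

## V. Extensions to $K=\infty$

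Put $\kappa=\kappa(\infty)$. By scaling,
$$\kappa=\inf_{\mathbf J}\ \frac{\mathsf E\sum_iJ_i}{\exp\bigl(\frac12\mathsf E\log\sum_iJ_i^2\bigr)},$$
where $\mathbf J$ ranges over Poisson processes of finite positive cost.

**Theorem 3 (Universal Penalty).** For every $n$, $\Pi(n,\infty)\le\kappa$, and
$$\lim_{n\to\infty}\Pi(n,\infty)=\kappa,\qquad2.07<\kappa<2.29.$$
Moreover, $\mathsf C(\mathcal E)-\mathsf C_\infty(\mathcal E)\le0.89\,n$ for every channel and every $\mathcal E>0$.

The proof is in Appendices C and D, with the constants evaluated in Sec. VI. At high SNR, NN-BP never saves more than $3.6$ dB of optical power over the best linear precoding. On some channels it saves more than $3.1$ dB, which is over one bit per receive aperture.

The last theorem, proved in Appendix E, concerns individual channels.

**Theorem 4 (Lossless Channels).** The following are equivalent: (i) $\mathcal P$ is a simplex; (ii) $\Delta_n=0$; (iii) $\Delta_\infty=0$.

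*Remark 2:* Examples 1 and 3 of [5] are lossless. Example 2 of [5], with $\mathbb H=(2,2,1;1,2,2)$, has $0<\Delta_\infty\le\Delta_2=\log(4/3)$. ◆

## VI. Numerical Results

### A. Small Arrays

Theorem 1 gives the following values. Already at $n=3$, the worst-case penalty with $n$ streams exceeds $\kappa$.

| $n$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| $\Pi(n,n)$ | 1.77 | 2.32 | 2.77 | 4.11 |

### B. Evaluation of $\kappa$

Let $\psi$ be the digamma function, so that $\psi(2/3)=-1.3182\ldots$ and $\psi'(2/3)=3.0638\ldots$.

For the upper bound, let $x_0=4\pi/9$ and let the points $x_0J_i^2$ have intensity $\frac23e^{-u}du/u$. Then $\mathbf J$ has cost $1$, and $S=x_0\rho_\infty(\mathbf J)^2$ is gamma distributed with shape $2/3$. Hence
$$\log\kappa\le\tfrac12\bigl(\log x_0-\psi(2/3)\bigr)<0.827<\log2.29.$$
Also,
$$\mathsf E\log^+\rho_\infty(\mathbf J)\le\frac{\mathsf E(S-x_0)^+}{2x_0}\le\frac{x_0^{-4/3}e^{-x_0}}{2\Gamma(2/3)}<0.059.$$
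This process therefore satisfies
$$\mathsf E\log^+\bigl(1/\rho_\infty(\mathbf J)\bigr)<0.89.\tag{7}$$

For the lower bound, put $L(s)=(1+s)^{-2/3}$ and
$$G(x)=\int_0^\infty(1-e^{-sx})L(s)\frac{ds}s=\Gamma(\tfrac13)\sum_{k\ge0}\frac{x^{k+2/3}}{k!\,(k+\frac23)}-\sum_{k\ge1}\frac{x^k}{k\,(\frac13)_k}.$$
Here $(\cdot)_k$ is the rising factorial, and the series comes from integrating $G'(x)=e^xx^{-1/3}\Gamma(\frac13,x)$.

In logarithmic variables, $G$ is a convolution of log-concave functions. Thus $\varphi(t)=G(t^2)/(2t)$ is log-concave in $\log t$. At the geometric progression $t=0.32,\,0.4,\,0.5$, the series gives $\varphi=0.9334,\,0.9424,\,0.9418$, each within $10^{-4}$. Log-concavity then yields
$$\sup\varphi\le0.9425^2/0.9333<\lambda:=0.952.$$

Let $\mathbf J$ have cost at most $1/\lambda$, and put $\phi(s)=\int(1-e^{-st^2})d\nu$. Frullani's integral and the inequality $e^{-\phi}\ge L(1-\log L-\phi)$ give
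$$\mathsf E\log\sum_iJ_i^2=\int_0^\infty\bigl(e^{-s}-e^{-\phi(s)}\bigr)\frac{ds}s\le\psi(\tfrac23)-\tfrac23\psi'(\tfrac23)+\int G(t^2)\,d\nu<-1.36,$$
because the last integral is at most $2$. Rescaling gives $\kappa\ge e^{0.68}/0.952>2.07$.

## VII. Conclusions

At high SNR, the nonlinearity of NN-BP is necessary whenever the channel hull is not a simplex. Its worst-case advantage falls from order $\sqrt n$ with $n$ streams to the constant $\kappa$ with unlimited streams. When $K/n$ tends to a finite limit greater than $1$, we have determined the order of the penalty but not its leading constant. The worst case for a prescribed $n_{\rm T}$ and the optimal all-SNR constant also remain open.

## Appendix A: Proofs of Lemma 1 and Proposition 1

### A. Proof of Lemma 1

Discard zero columns of $\mathbb W$, and let $\inf$ and $\sup$ denote essential bounds. Essential infima add over independent summands. Since $X_j\ge0$, each $m_{jk}=\inf(W_{jk}S_k)$ is finite and $b_j+\sum_km_{jk}\ge0$.

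Let $S_k'$ be whichever of $S_k-\inf S_k$ and $\sup S_k-S_k$ has the smaller mean. Then
$$\mathsf EX_j\ge\sum_k\mathsf E(W_{jk}S_k-m_{jk})\ge\sum_k|W_{jk}|\,\mathsf ES_k'.$$
Sum over $j$. Take $T_k=\|\mathbf w_k\|_1S_k'$ and $\mathbf v_k=\pm\mathbb H\mathbf w_k/\|\mathbf w_k\|_1$, with the sign matching the choice of $S_k'$. ∎

### B. Proof of Proposition 1

Scaling the input gives
$$\mathsf C_K(\mathcal E)-n\log\mathcal E+\mathsf h(\mathbf Z)=\sup_{\mathbf X}\mathsf h(\mathbb H\mathbf X+\mathbf Z/\mathcal E),$$
with $\mathbf X$ of power at most $1$. The right side is nonincreasing in $\mathcal E$ and at least $\eta_K$. By (2), its limit is $h^\star-\Delta_K$.

Adding $\mathbf U_c$ and using data processing,
$$\mathsf h(\mathbb H\mathbf X+\mathbf Z/\mathcal E)\le\mathsf h(\mathbb H\mathbf X+\mathbf U_c+\mathbf Z/\mathcal E)\le\mathsf h(\mathbb H\mathbf X+\mathbf U_c)+\mathsf I(\mathbf Z;\mathbf U_c+\mathbf Z/\mathcal E).$$
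The last term equals $\mathsf h(\mathbf U_c+\mathbf Z/\mathcal E)-\mathsf h(\mathbf U_c)$. It tends to zero by (4) and by (2) applied to the selected square submatrix. Finally, $\mathbb H\mathbf X+\mathbf U_c$ is the image of a $(K+n)$-linear input of power at most $1+c$. ∎

## Appendix B: Proof of Theorem 1

By (4) and (5), $\Delta_n\le\log(V/d)$.

For the converse, use (3) with $K=n$. Let $\mathcal P_c$ be the hull of $\mathbf 0$, the $\mathbf v_k$, and the selected columns multiplied by $\sqrt c$. The gauge of $\mathcal P_c$ at $\sum_k\mathbf v_kT_k+\mathbf U_c$ has mean at most $1+\sqrt c$. By (1) and scaling,
$$\mathsf h(\mathbb H\mathbf X+\mathbf U_c)\le\log\bigl(n!\operatorname{Vol}(\mathcal P_c)\bigr)+n\log\frac{e(1+\sqrt c)}n.$$
As $c\to0$, $n!\operatorname{Vol}(\mathcal P_c)\to|\det(\mathbf v_1,\dots,\mathbf v_n)|$ uniformly on $\mathcal Q^n$. By multilinearity, the maximum of this determinant on $\mathcal Q^n$ is $d$. Thus (5) gives $\Delta_n=\log(V/d)$.

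Steiner symmetrization about a hyperplane through the origin does not increase the maximal determinant of a convex body. Indeed, points of the symmetral have the form $(\mathbf y_i,(s_i-t_i)/2)$ with $(\mathbf y_i,s_i)$ and $(\mathbf y_i,t_i)$ in the body. Their determinant is half the difference of two determinants of points of the body. Suitable iterated symmetrals of $\mathcal Q$ converge to the centered ball of equal volume, so $\operatorname{Vol}(\mathcal Q)\le\omega_nd$. Since $\mathcal P$ and $-\mathcal P$ lie in $\mathcal Q$ and have disjoint interiors, $V/d\le n!\,\omega_n/2$.

For sharpness, let the columns of a matrix $\mathbb G$ lie in the unit ball and have positive last coordinate. Choose them so that their hull with the origin has volume arbitrarily close to $\omega_n/2$. Hadamard's inequality gives $d(\mathbb G)\le1$. If $\mathbb M$ is invertible and all its rows are sufficiently close to $(0,\dots,0,1)$, then $\mathbb H=\mathbb M\mathbb G$ is nonnegative. It has the same ratio $V/d$ as $\mathbb G$. ∎

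## Appendix C: Derivation of the Achievability Results

### A. Proof of Proposition 2

We use the following consequence of [13, Thms. 2.3 and 3.1]. If $\mathbf U$ has a log-concave density $p$ on $\mathbb R^n$, then for $\lambda\ge0$,
$$\mathsf E\,e^{\lambda(\log p(\mathbf U)+\mathsf h(\mathbf U))}\le e^{n(\lambda-\log(1+\lambda))}\le e^{n\lambda^2/2}.\tag{8}$$

Since $\min\{1/n,nt^2\}\le t$, we have $\mu\le1$. Put $c=\mu^{1/3}$ and $\epsilon=c/\sqrt{2\pi en}$. Theorem 1 gives $\Pi(n,n)\le\sqrt{2\pi en}$, so $\mathsf h(\mathbf U_c)\ge h^\star+n\log\epsilon$.

*Step 1: Construction.* Let $\mathbf J'$ consist of the points of $\mathbf J$ above $1/n$. Their number $N$ is Poisson with mean at most $n\mu$. Give each point an independent uniform label in $\{1,\dots,K-n\}$, and let $T_k$ be the sum of the points labeled $k$. By Poisson splitting, the $T_k$ are i.i.d.

Let $\mathcal V=(\mathbf V_k)$ be independent copies of $\mathbf U^\star$, and set
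$$\mathbf U=\mathbf U_c+\sum_k\mathbf V_kT_k.$$
Given $\mathcal V$, use the NN-BP solutions of the $\mathbf V_k$ as precoder columns. Then $\mathbf U$ is the image of a $K$-linear input of power $c+\sum_kg(\mathbf V_k)\mathsf ET_k$. This power has mean at most $1+c$. Scaling and Jensen's inequality give
$$\mathsf h(\mathbf U\mid\mathcal V)\le\eta_K+nc.\tag{9}$$

*Step 2: Side information.* Let $\mathbf a=(a_1,\dots,a_M)$ list the nonzero $T_k$ in decreasing order. Given $\mathbf a$, their positions can be generated as follows. Draw $M$ disjoint blocks of size $L=\lfloor(K-n)/M\rfloor$ uniformly, and then draw one uniform position in each block. If $M=0$, set $L=1$.

Conditioning on $\mathbf a$ and the blocks can only lower the entropy. Under this conditioning,
$$\mathbf U=\mathbf U_c+\sum_{i=1}^Ma_i\mathbf V_{i,I_i},$$
where the $I_i$ are independent and uniform on $\{1,\dots,L\}$.

*Step 3: Entropy bound.* Keep this conditioning. For $\mathcal A\subseteq\{1,\dots,M\}$, let $\mathbf U_{\mathcal A}=\mathbf U_c+\sum_{i\notin\mathcal A}a_i\mathbf V_{i,I_i}$. Its density $p_{\mathcal A}$, averaged over $\mathcal V$, is log-concave.

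Given $\mathcal V$, the density $f_{\mathcal V}$ of $\mathbf U$ is an average over $L^M$ index tuples. Group these by the set $\mathcal A$ on which they agree with $(I_i)$. The expectation of $f_{\mathcal V}(\mathbf U)$ over the unused columns is then at most $\sum_{\mathcal A}L^{-|\mathcal A|}p_{\mathcal A}(\mathbf U_{\mathcal A})$.

Put $\xi_{\mathcal A}=\log p_{\mathcal A}(\mathbf U_{\mathcal A})+\mathsf h(\mathbf U_{\mathcal A})$. Jensen's inequality gives
$$-\mathsf E\log f_{\mathcal V}(\mathbf U)\ge\min_{\mathcal A}\bigl\{|\mathcal A|\log L+\mathsf h(\mathbf U_{\mathcal A})\bigr\}-\mathsf E\log\sum_{\mathcal A}e^{\xi_{\mathcal A}}.$$
With $\lambda=\sqrt\mu\le1$, (8) yields
$$\mathsf E\log\sum_{\mathcal A}e^{\xi_{\mathcal A}}\le\frac1\lambda\log\sum_{\mathcal A}\mathsf Ee^{\lambda\xi_{\mathcal A}}\le\frac{M\log2}\lambda+\frac{n\lambda}2.$$
The EPI gives $\mathsf h(\mathbf U_{\mathcal A})\ge h^\star+\frac n2\log(\epsilon^2+\sum_{i\notin\mathcal A}a_i^2)$. For $M\ge1$ we have $L\ge K/(4M)$, so $|\mathcal A|\log L\ge nR|\mathcal A|-4M^2/n$.

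Now average over the side information. Since $M\le N$, we have $\mathsf EM\le n\mu$ and $\mathsf EM^2\le2n^2\mu$. Therefore
$$\frac{\mathsf h(\mathbf U\mid\mathcal V)-h^\star}n\ge\mathsf E\log\rho_R(\mathbf a,\epsilon)-1.2\sqrt\mu-8\mu.$$

*Step 4: Return to $\mathbf J$.* The list $\mathbf a$ arises by merging points of $\mathbf J'$. Merging increases sums of squares, and deleting $j$ merged points deletes at most $j+N-M$ original points. Hence
$$\rho_R(\mathbf a,\epsilon)\ge e^{-R(N-M)}\rho_R(\mathbf J',\epsilon).$$
Counting pairs with equal labels gives $R\,\mathsf E(N-M)\le Rn^2\mu^2/K\le\mu^2$.

The sum $S$ of squares of the points in $\mathbf J\setminus\mathbf J'$ has mean at most $\mu/n$, and $\rho_R(\mathbf J)\le\rho_R(\mathbf J',\epsilon)\sqrt{1+S/\epsilon^2}$. Thus
$$\mathsf E\log\rho_R(\mathbf a,\epsilon)\ge\mathsf E\log\rho_R(\mathbf J)-\mu^2-\pi e\mu/c^2.$$
Combine this with Step 3, (9) and (5). The errors total at most $(1+1.2+8+1+\pi e)\mu^{1/3}<20\mu^{1/3}$. ∎

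### B. Achievability in Theorem 2

For Part II, fix $\mathbf J$. Dominated convergence gives $\mu\to0$, and $\rho_R$ is nondecreasing in $R$. Apply Proposition 2 and then optimize $\mathbf J$.

For Part I, fix $\delta>0$ and put $\theta=(1+\delta)/R$. Let $J_i=\theta^{-1}e^{-A_i/\theta}$, where the $A_i$ are the arrival times of a unit-rate Poisson process. Then $\mathbf J$ has intensity $\theta\,dt/t$ on $(0,1/\theta)$ and cost $1$.

The variable $D=\sup_i(A_i-(1+\delta)i)^+$ is the maximum of a random walk with negative drift and finite variance. Its mean is finite and depends only on $\delta$. Since $J_i\ge\theta^{-1}e^{-D/\theta}e^{-Ri}$ and $\sum_{i>j}e^{-2Ri}=e^{-2Rj}/(e^{2R}-1)$,
$$\mathsf E\log\frac1{\rho_R(\mathbf J)}\le\log\theta+\frac12\log(e^{2R}-1)+\frac{\mathsf ED}\theta.\tag{10}$$

In Part I, $R=\frac1n\log(K/n)\to0$ and $\theta/n\to0$. The right side of (10) is $\log\bigl((1+\delta)\sqrt{2/R}\bigr)+o(1)$, and $\mu=\frac\theta n(\frac12+\log\frac n\theta)\to0$. Apply Proposition 2 and let $\delta\to0$. ∎

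### C. Achievability in Theorem 3

Let $\mathbf X_i$ be independent copies of any input $\mathbf X_0$ of power at most $\mathcal E$. Let $\mathbf J$ be independent of them, with cost at most $1$ and $\rho=\rho_\infty(\mathbf J)>0$ almost surely. Put $\mathbf X=\sum_iJ_i\mathbf X_i$.

For an integer $q$, round each coordinate $x$ of each $J_i\mathbf X_i$ to $\min\{q,\lfloor qx\rfloor/q\}$. There are finitely many nonzero rounded vectors, and their multiplicities are independent Poisson variables of finite mean. The rounded sum is therefore a linear input of power at most $\mathcal E$. It converges to $\mathbf X$ almost surely as $q\to\infty$. Lower semicontinuity of mutual information gives
$$\mathsf C_\infty(\mathcal E)\ge\mathsf I(\mathbf X;\mathbf Y)\ge\mathsf h(\mathbf Y\mid\mathbf J)-\mathsf h(\mathbf Z).$$

Given $\mathbf J$, the output has the law of $\sum_i(J_i/\rho)(\rho\mathbb H\mathbf X_i+\mathbf Z_i)$, with independent copies $\mathbf Z_i$ of $\mathbf Z$. Applying the EPI to partial sums yields
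$$\mathsf C_\infty(\mathcal E)\ge\mathsf EF(\rho),\qquad F(r)=\mathsf h(r\mathbb H\mathbf X_0+\mathbf Z)-\mathsf h(\mathbf Z).$$

Choose $\mathbf X_0$ by NN-BP so that $\mathbb H\mathbf X_0=\mathcal E\mathbf U^\star$. Then $F(r)\ge h^\star+n\log(r\mathcal E)-\mathsf h(\mathbf Z)$. By (2) and (6), $\Delta_\infty\le n\log\kappa$.

For arbitrary $\mathbf X_0$, data processing gives $F(r)\ge F(1)$ when $r\ge1$. When $r\le1$, reducing the noise to $r\mathbf Z$ gives $F(r)\ge F(1)+n\log r$. Optimizing $\mathbf X_0$ and using (7) proves the all-SNR bound. ∎

## Appendix D: Derivation of the Converse Results

Take $\mathbb H=\mathbb M\mathbb G$ as in Appendix B, with the hull for $\mathbb G$ of volume at least $\omega_n/e$. Then $h^\star(\mathbb G)\ge\log\omega_n$, because $n!(e/n)^n\ge e$. The matrix $\mathbb M$ shifts $h^\star$ and all the $\eta_K$ equally. Lemma 1 and (5) therefore give
$$n\log\Pi(n,K)\ge\log\omega_n-\sup\mathsf h(\mathbf U).\tag{11}$$
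The supremum is over finite sums $\mathbf U=\sum_{k\le K+n}\mathbf v_kT_k$ with $|\mathbf v_k|\le1$, independent $T_k\ge0$, and $\sum_k\mathsf ET_k\le1$. All estimates below are uniform over these sums.

For finite $K$, put $\ell=\log(K/n)$ and $R'=(\ell+\log(2\ell^2))/n$. Let $\boldsymbol\Omega$ have $K+n$ nonnegative integer entries with $\mathsf E\|\boldsymbol\Omega\|_1\le n$. Then
$$\mathsf H(\boldsymbol\Omega)\le nR'\,\mathsf E\|\boldsymbol\Omega\|_0+2n/\ell.\tag{12}$$
To see this, set $\alpha=n/(2K\ell^2)$. Bound the entropy by the cross-entropy against the product law with weight $1$ at $0$ and weight $\alpha e^{-z/\ell}$ at $z\ge1$. Each of its at most $2K$ normalizing constants is at most $1+\alpha\ell$.

### A. Converse in Theorem 2, Part I

For $a>0$, let $\Omega_k=\lfloor nT_k\rfloor1\{T_k>a\}$. The residuals $T_k-\Omega_k/n$ are independent, and their second moments sum to at most
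$$v(a)=\sum_k\mathsf E\bigl[T_k^21\{T_k\le a\}\bigr]+1/n.$$
The Gaussian entropy bound gives $\mathsf h(\mathbf U)\le\mathsf H(\boldsymbol\Omega)+\frac n2\log(2\pi ev(a)/n)$.

We may assume $\mathsf h(\mathbf U)>-\infty$. Define $r>0$ by $\mathsf h(\mathbf U)-2n/\ell=\frac n2\log(2\pi er^2/n)$. By (12), for every $a$,
$$\log r\le R'\sum_k\Pr\{T_k>a\}+\tfrac12\log v(a).$$
Choose $a=s\sqrt{2R'}$ and use $\frac12\log v\le\log s+v/(2s^2)-\frac12$. For all $s>0$,
$$\Psi(s):=\sum_k\mathsf E\min\Bigl\{R',\frac{T_k^2}{2s^2}\Bigr\}+\frac1{2ns^2}\ \ge\ \frac12+\log\frac rs.$$
Since $s^2\Psi(s)$ is nondecreasing, we also have $\Psi(s)\ge r^2/(2s^2)$ for $s\ge r$.

We now combine all thresholds by integrating. With $s_0=n^{-1/2}$, the identity $\int_0^\infty\min\{R',t^2/(2s^2)\}ds=t\sqrt{2R'}$ gives
$$\int_{s_0}^\infty\Psi(s)\,ds\le\sqrt{2R'}+s_0/2.$$
If $x=r/s_0>1$, integrating the two lower bounds over $[s_0,r]$ and $[r,\infty)$ yields
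$$2x-2-\log x\le\sqrt{2nR'}.$$
Since $nR'\sim\ell\to\infty$, we obtain $r\le(1+o(1))\sqrt{\ell/(2n)}$. This also holds when $x\le1$. Substituting into (11), with $\log\omega_n=\frac n2\log(2\pi e/n)+o(n)$, completes the proof. ∎

### B. Converses in Theorem 2, Part II, and Theorem 3

We treat $0<R\le\infty$ together. Fix $\epsilon\in(0,1)$ and put $\zeta=\epsilon^3$.

*Step 1: Making the streams nearly orthogonal.* Let $\Sigma=\sum_k(\mathsf ET_k)\mathbf v_k\mathbf v_k^{\mathsf T}$ and $\mathbb B=(\mathbb I_n+\sqrt n\,\Sigma)^{-1/2}$. Since $\operatorname{tr}\Sigma\le1$,
$$\mathsf h(\mathbf U)\le\mathsf h(\mathbb B\mathbf U)+\sqrt n/2.$$
Write $\mathbb B\mathbf U=\sum_k\mathbf u_kT_k'$, with unit vectors $\mathbf u_k$ and $T_k'=|\mathbb B\mathbf v_k|T_k\le T_k$. The matrix $\mathbb B\Sigma\mathbb B$ has trace at most $1$ and norm at most $n^{-1/2}$. By Cauchy–Schwarz,
$$\sum_{k,l}\mathsf ET_k'\,\mathsf ET_l'\,|\langle\mathbf u_k,\mathbf u_l\rangle|\le\sqrt{\operatorname{tr}\bigl((\mathbb B\Sigma\mathbb B)^2\bigr)}\le n^{-1/4}.\tag{13}$$

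*Step 2: Removing the large streams.* Let $\mathbf a$ list the $T_k'$ above $\zeta$, and let $\mathcal A$ attain $\rho_R(\mathbf a,\epsilon)$. Then $\mathsf E|\mathcal A|\le1/\zeta$. Put
$$\Omega_k=\lfloor nT_k'\rfloor1\{k\in\mathcal A\},\qquad\mathbf U'=\sum_k\mathbf u_k(T_k'-\Omega_k/n).$$
For finite $R$, (12) gives $\mathsf H(\boldsymbol\Omega)\le nR\,\mathsf E|\mathcal A|+o(n)$. For $R=\infty$, $\boldsymbol\Omega=\mathbf 0$.

Expanding the square, and using independence and (13) for the cross terms,
$$|\mathbf U'|^2\le\sum_{k\notin\mathcal A,\ T_k'>\zeta}T_k'^2+\Xi,\qquad\Xi\ge0,\quad\mathsf E\Xi\le n^{-1/4}+\zeta+1/n.$$
Bound $\mathsf h(\mathbf U')$ by the cross-entropy against the Cauchy density $\frac{2\epsilon}{(n+1)\omega_{n+1}}(\epsilon^2+|\mathbf y|^2)^{-(n+1)/2}$. Since $\mathsf E|\mathbf U'|\le1$,
$$\mathsf h(\mathbf U')\le\log\omega_n+\tfrac n2\mathsf E\log(\epsilon^2+|\mathbf U'|^2)+o(n).$$
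Together with $\mathsf h(\mathbb B\mathbf U)\le\mathsf H(\boldsymbol\Omega)+\mathsf h(\mathbf U')$, these bounds give
$$\frac{\mathsf h(\mathbf U)-\log\omega_n}n\le\mathsf E\log\rho_R(\mathbf a,\epsilon)+\frac\epsilon2+o(1).\tag{14}$$

*Step 3: Poisson approximation.* Stream $k$ contributes a point to $\mathbf a$ with probability $p_k\le\mathsf ET_k'/\zeta$. Replace this point by a Poisson$(p_k)$ number of independent points with the same conditional law. The result is a Poisson process $\mathbf J$ of cost at most $1$.

Under Le Cam's coupling [14], the diagonal terms of (13) give
$$\Pr\{\mathbf a\ne\mathbf J\}\le\sum_kp_k^2\le n^{-1/4}\zeta^{-2}.$$
Moreover, $0\le\log(\rho_R(\mathbf a,\epsilon)/\epsilon)\le\sqrt{\|\mathbf a\|_1/\epsilon}$ for every list. By Cauchy–Schwarz, (14) remains true with $\mathbf J$ in place of $\mathbf a$.

*Step 4: Removing $\epsilon$.* By (10), we can fix an independent process $\mathbf J^0$ of cost $1$ with $\mathsf E\log\rho_R(\mathbf J^0)>-\infty$. The definition of $\rho_R$ gives $\rho_R(\mathbf J\cup\mathbf b)\ge\rho_R(\mathbf J,\rho_R(\mathbf b))$ for any list $\mathbf b$. Hence
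$$\rho_R(\mathbf J,\epsilon)\le\rho_R(\mathbf J\cup\sqrt\epsilon\,\mathbf J^0)\max\{1,\sqrt\epsilon/\rho_R(\mathbf J^0)\}.$$
The union is Poisson with cost at most $1+\sqrt\epsilon$. By (6),
$$\mathsf E\log\rho_R(\mathbf J,\epsilon)\le\log\frac{1+\sqrt\epsilon}{\kappa(R)}+\mathsf E\log^+\frac{\sqrt\epsilon}{\rho_R(\mathbf J^0)}.$$
Let $n\to\infty$ and then $\epsilon\to0$. The last term vanishes by dominated convergence, and (11) gives $\liminf\Pi(n,K)\ge\kappa(R)$. ∎

## Appendix E: Proof of Theorem 4

If $\mathcal P$ is a simplex, then $V=d$, because the origin is a vertex. Thus (i) implies (ii), which implies (iii). Now assume (iii). We may take $n\ge2$.

*Step 1: Reduction to nonnegative precoders.* By (5), there is a sequence of linear inputs of power at most $1$ with $\mathsf h(\mathbb H\mathbf X)\to h^\star$. Since $g(\mathbb H\mathbf X)\le\|\mathbf X\|_1$, (1) and Pinsker's inequality show that $\mathbb H\mathbf X\to\mathbf U^\star$ in total variation and $\mathsf E\{\|\mathbf X\|_1-g(\mathbb H\mathbf X)\}\to0$. Hence, in distribution,
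$$(\mathbb H\mathbf X,\|\mathbf X\|_1)\to(\mathbf U^\star,g(\mathbf U^\star)).\tag{15}$$

Choose signs so that each nonzero column satisfies $\mathbf 1^{\mathsf T}\mathbf w_k\ge0$. Such a column has a positive entry, so $S_k$ is bounded below. Shift it so that $\inf S_k=0$. Then $\mathbf 1^{\mathsf T}\mathbf b=\inf\|\mathbf X\|_1$, which tends to zero by (15).

Write $\mathbb W=\mathbb W^+-\mathbb W^-$ entrywise. In each row, $\mathbb W^+\mathbf S$ has infimum zero and is independent of the same row of $\mathbf b-\mathbb W^-\mathbf S$. The latter is therefore nonnegative, so
$$\mathbf 0\le\mathbf X-\mathbb W^+\mathbf S\le\mathbf b.$$
Replacing $\mathbf X$ by $\mathbb W^+\mathbf S$ preserves (15). From now on, $\mathbf X=\mathbb W\mathbf S$ with $\mathbb W$ and $\mathbf S$ nonnegative.

*Step 2: Only one facet avoids the origin.* Let the facets of $\mathcal P$ that avoid the origin lie in the hyperplanes $\langle\boldsymbol\lambda_f,\mathbf y\rangle=1$. Then $g=\max_f\langle\boldsymbol\lambda_f,\cdot\rangle$ on $\mathcal S$. The variables
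$$D_f=\|\mathbf X\|_1-\langle\boldsymbol\lambda_f,\mathbb H\mathbf X\rangle=\sum_j(1-\langle\boldsymbol\lambda_f,\mathbf h_j\rangle)X_j$$
are nonnegative nondecreasing functions of the independent streams. Harris's inequality [15] gives
$$\mathsf E\prod_f\min\{D_f,1\}\ge\prod_f\mathsf E\min\{D_f,1\}.$$
By (15), the left side tends to zero. If there were two or more such facets, every factor on the right would have a positive limit, because $\mathbf U^\star$ has positive density on $\mathcal S$. Hence there is just one, and $g=\langle\boldsymbol\lambda,\cdot\rangle$ on $\mathcal S$.

*Step 3: That facet has $n$ vertices.* Let its vertices be $\mathbf p_1,\dots,\mathbf p_m$. Choose $\mathbf s_j$ so that $\langle\mathbf s_j,\cdot\rangle$ is nonnegative on $\mathcal S$ and vanishes there exactly on the ray through $\mathbf p_j$. On the facet, the second smallest of these functions is continuous and positive. After scaling the $\mathbf s_j$, every $\mathbf y\in\mathcal S$ therefore satisfies $\langle\mathbf s_j,\mathbf y\rangle\ge\langle\boldsymbol\lambda,\mathbf y\rangle$ for all but at most one $j$.

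The Laplace transform $\Lambda(\mathbf s)=\mathsf Ee^{-\langle\mathbf s,\mathbb H\mathbf X\rangle}$ factors over the streams. Applying the preceding property to each $\mathbb H\mathbf w_k$ gives
$$\prod_{j=1}^m\Lambda(t\mathbf s_j)\le\Lambda(t\boldsymbol\lambda)^{m-1},\qquad t>0.$$
By (15), this also holds for the transform $\Lambda^\star$ of $\mathbf U^\star$.

We have $\Lambda^\star(t\boldsymbol\lambda)=(1+t/n)^{-n}$. Integrating over a full-dimensional simplicial subcone with generator $\mathbf p_j$ gives $\Lambda^\star(t\mathbf s_j)\ge c_jt^{-(n-1)}$ for $t\ge1$, with $c_j>0$. Letting $t\to\infty$ forces $m(n-1)\ge n(m-1)$, that is, $m\le n$. Hence $\mathcal P$ is a simplex. ∎

## References

[1] İ. E. Telatar, "Capacity of multi-antenna Gaussian channels," *Eur. Trans. Telecommun.*, vol. 10, 1999.

[2] A. Lapidoth, S. M. Moser, and M. A. Wigger, "On the capacity of free-space optical intensity channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

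[3] S. M. Moser, M. Mylonakis, L. Wang, and M. Wigger, "Asymptotic capacity results for MIMO wireless optical communication," in *Proc. IEEE ISIT*, 2017.

[4] A. Chaaban, Z. Rezki, and M.-S. Alouini, "Capacity bounds and high-SNR capacity of MIMO intensity-modulation optical channels," *IEEE Trans. Wireless Commun.*, vol. 17, 2018.

[5] S. Yang, L. Xia, L. Li, *et al.*, "Capacity bounds and high-SNR characterization for MIMO-OWC channels under average-power constraint," arXiv:2606.29332, 2026.

[6] L. Li, S. M. Moser, L. Wang, and M. Wigger, "On the capacity of MIMO optical wireless channels," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] A. M. Macbeath, "An extremal property of the hypersphere," *Proc. Cambridge Philos. Soc.*, vol. 47, 1951.

[8] H. Busemann, "Volume in terms of concurrent cross-sections," *Pacific J. Math.*, vol. 3, 1953.

[9] I. Bárány and Z. Füredi, "Approximation of the sphere by polytopes having few vertices," *Proc. Amer. Math. Soc.*, vol. 102, 1988.

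[10] B. Carl and A. Pajor, "Gelfand numbers of operators with values in a Hilbert space," *Invent. Math.*, vol. 94, 1988.

[11] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[12] S. Bobkov and M. Madiman, "Concentration of the information in data with log-concave distributions," *Ann. Probab.*, vol. 39, 2011.

[13] M. Fradelizi, M. Madiman, and L. Wang, "Optimal concentration of information content for log-concave densities," in *High Dimensional Probability VII*, 2016; arXiv:1508.04093.

[14] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, vol. 10, 1960.

[15] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.
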